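# Self-training Linear Classifiers Is a Universal Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-training (ST) repeatedly refits a classifier to its own predictions and passes only one weight vector from each iteration to the next. We determine what this procedure can compute on a reused pool of data when its hyperparameters follow a predetermined schedule. First, consider ridge-regularized logistic regression on soft pseudo-labels, with true labels used only for initialization and with more unlabeled points than dimensions. We prove that schedules of the temperature, the logit shift and the ridge parameter approximate every learning rule that respects rotations and permutations. ST therefore attains the exact finite-size Bayes-optimal alignment in every invariant model, including Gaussian mixtures with any label imbalance. Second, with a mixture of soft and hard labels, a number of iterations independent of the dimension suffices to imitate any first-order method on every well-conditioned dataset, and a converse holds. This gives the exact optimal error of bounded-iteration ST on mixtures with any number of clusters. Both results rest on the fact that soft labels transmit the teacher without loss, so that the weight vector can serve as a memory.

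**Keywords:** Semi-supervised learning, Self-training, Pseudo-labels, Approximate message passing, Controllability

## 1. Introduction

Self-training (ST) labels a pool of inputs with the current model, fits a new model to these pseudo-labels, and repeats. It appears to be a weak algorithm. Each student sees only the predictions of its teacher, solves a convex problem, and remembers nothing else. It is natural to expect a gap between ST and the best use of the same data.

Takahashi (2022) studied ST for linear classifiers on binary Gaussian mixtures by the replica method. In that analysis, soft labels and weak regularization let ST accumulate information almost without noise. With label imbalance the naive algorithm stays far from supervised performance, but a schedule for the temperature of the pseudo-labels, together with a fixed bias, nearly closes the gap. The analysis uses a fresh batch at each iteration and leaves data reuse open.

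This raises the question of how much a schedule can achieve. We answer it for a reused pool, without assuming a mixture model. Our contributions are as follows.

- **Unrestricted number of iterations.** Logistic ST with three scalar hyperparameters per iteration approximates every equivariant function of the pool and the initial classifier (Theorem 1). Since ST is itself equivariant, this is an exact description of its power.
- **Bounded number of iterations.** ST with mixed soft and hard labels imitates every first-order method, uniformly over well-conditioned datasets of all sizes. Conversely, fixed Lipschitz schedules of this kind are imitated by first-order methods (Theorem 2).
- **Optimal errors.**
  - With unrestricted iterations, ST is Bayes optimal at every finite size with more unlabeled points than dimensions (Corollary 3).
  - With bounded iterations, its optimal error on a multi-cluster Gaussian mixture is that of Bayes approximate message passing (AMP), although ST has no Onsager correction (Corollary 4).

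These are existence results. Our schedules are very long, and we do not propose them for practical use.

Section 2 defines the algorithm. Section 3 states the two theorems and explains their mechanism. Section 4 applies them to Gaussian mixtures, and Section 5 concludes. The proofs are in the appendices.

### 1.1 Related works

Oymak and Gulcu (2021) and Frei et al. (2022) prove that particular ST schemes improve a weak classifier on mixture data. Cui and Lu (2026) characterize iterated risk minimization with reused Gaussian mixture data. Wu, Yang and Sun (2026) analyze the competition between denoising and forgetting in linear regression. These works describe given procedures, whereas we optimize over schedules.

The closest optimality results are the following. Javanmard et al. (2025) find the optimal retraining rule for binary Gaussian models, within a scheme that includes the memory terms of AMP. For the squared loss, self-distillation acts as a spectral filter (Mobahi et al., 2020), and Lecoiu et al. (2026) prove that it is optimal among spectral shrinkage estimators under spiked covariance. Lelarge and Miolane (2019) compute the semi-supervised Bayes risk of the balanced mixture. Gu and Obuchi (2024) find that regularized maximum likelihood comes close to Bayes-optimal performance. Celentano, Montanari and Wu (2020) identify the optimal first-order error, and we use their result in Corollary 4.

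From a technical viewpoint, we borrow several ideas. Obtaining new directions by conjugating with a large translation is the saturation method of control theory (Agrachev and Sarychev, 2005). Adding a result to an occupied register and then erasing intermediate values is the principle of catalytic computation (Ben-Or and Cleve, 1992; Buhrman et al., 2014). Approximation by shears and flows appears in Andersén and Lempert (1992) and Li, Lin and Shen (2023). The identification step in Appendix A.2 resembles universality proofs for graph networks (Loukas, 2020). Abbe and Sandon (2020) prove universality of SGD by designing a network. Here the model is linear and only the schedule is designed.

### 1.2 Notations

| Notation | Description |
|---|---|
| $X\in\mathbb R^{M\times N}$ | the pool, with rows $x_i^\top/\sqrt N$ |
| $S,\ K$ | $X^\top X$ and $XX^\top$ |
| $A^+$ | Moore–Penrose inverse |
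| $\lvert z\rvert,\ \lVert z\rVert$ | Euclidean norm, and $\lvert z\rvert/\sqrt M$ |
| $uv,\ u^k,\ \psi(u)$ | entrywise operations on vectors in $\mathbb R^M$ |
| $\mathbf 1,\ e_j$ | all-ones vector and standard basis vectors |

## 2. Problem setup

Row $i$ of the pool may carry an observed label $o_i$ in a finite set $O$, such as $\{0,1,\text{missing}\}$. The loss between a pseudo-label $\hat y$ and a logit $u$ is
$$\ell(\hat y,u)=\int_0^u\sigma(z)\,dz-\hat yu .$$
The link $\sigma(u)=1/(1+e^{-u})$ gives the logistic loss, and $\sigma(u)=\frac12+\frac u4$ gives the squared loss. The bias is held at zero during training, so a decision threshold is chosen afterwards.

- *Step 0: Initialization.* Take a weight vector $w_0$.
- *Step 1: Pseudo-labels.* At iteration $t$, set $\hat y_i=\varphi_t((Xw_{t-1})_i,o_i)$.
- *Step 2: Update.* With $\lambda_t>0$, set
$$w_t=\arg\min_w\ \sum_{i=1}^M\ell(\hat y_i,(Xw)_i)+\frac{\lambda_t}2|w|^2. \tag{1}$$

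A **schedule** is a finite list $(\varphi_t,\lambda_t)_{t\le T}$ chosen before the data are seen. We use two families of pseudo-labels. **Tempered labels** ignore $o$:
$$\varphi(u)=\sigma(\gamma u+b),\qquad \gamma>0,\ b\in\mathbb R. \tag{2}$$
These are the annealed labels of Takahashi (2022) with an added shift. **Mixed labels**, similar to those of Reed et al. (2015), are
$$\varphi(u,o)=(1-\varepsilon)\sigma(u)+\varepsilon H(\gamma(u-\tau_o)),\qquad \varepsilon\in[0,1],\ \gamma>0,\ \tau_o\in[-\infty,\infty]. \tag{3}$$
Here $H$ is any fixed nondecreasing function with limits $H(-\infty)=0$ and $H(\infty)=1$, for example a step or a sigmoid.

## 3. What self-training can compute

### 3.1 Unrestricted number of iterations

A Borel rule $\Phi(X,w_0)\in\mathbb R^N$ is **equivariant** if
$$\Phi(PXU,U^\top w_0)=U^\top\Phi(X,w_0)$$
for all permutation matrices $P$ and orthogonal matrices $U$. Every schedule of tempered labels defines such a rule.

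**Theorem 1.** *Let $M>N\ge2$, and let $(X,w_0)$ have any joint law under which $X$ has a density. For every equivariant rule $\Phi$ and every $\eta>0$, there is a schedule of tempered labels for which logistic ST satisfies*
$$\mathbb P\big(|w_T-\Phi(X,w_0)|>\eta\big)<\eta .$$

See Appendix A for the proof. The schedule depends on $\Phi$, $\eta$ and the law, but not on the sample. No true label is used after Step 0. Some condition on $M$ is necessary: if $M<N$, the first iteration erases the component of $w_0$ in $\ker X$.

### 3.2 Bounded number of iterations

Let $\mathcal D_\kappa$ be the set of all datasets $(X,o)$, of all sizes, whose nonzero singular values lie in $[\kappa,1/\kappa]$. A **first-order method** is a finite recursion
$$c_k=\sum_{j<k}(\alpha_{kj}c_j+\beta_{kj}Sc_j)+X^\top\psi_k(Xc_1,\dots,Xc_{k-1},o). \tag{4}$$
The coefficients are fixed, and each $\psi_k$ is a bounded Lipschitz function applied row by row. The last vector is the output $c_{\rm out}$. Such a method may use its entire history. The class includes logistic gradient descent with momentum, and AMP with bounded Lipschitz denoisers on the samples and linear steps on the weights.

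**Theorem 2.** *Fix $\kappa\in(0,1]$ and $\eta>0$, and start ST from $w_0=0$.*

*(a) For every first-order method there are $T$, $\delta_0>0$ and numbers $a_t\ge0$, $l_t>0$, $\tau_{t,o}$, all independent of $M$ and $N$, with the following property. Use mixed labels with*
$$\varepsilon_t=\delta a_t/4,\qquad\gamma_t=1/\delta,\qquad\text{thresholds }\delta\tau_{t,o},\qquad\lambda_t=l_t/4, \tag{5}$$
*where $0<\delta\le\delta_0$ for the squared loss and $0<\delta\le\delta_0/\sqrt M$ for the logistic loss. Then*
$$\|w_T/\delta-c_{\rm out}\|\le\eta\quad\text{for every }(X,o)\in\mathcal D_\kappa .$$

*(b) Conversely, let $H$ be Lipschitz. For either loss and every fixed schedule of mixed labels, some first-order method satisfies $\|w_T-c_{\rm out}\|\le\eta$ on all of $\mathcal D_\kappa$.*

See Appendix B for the proof. The factor $\delta$ does not change the direction of the classifier. For the squared loss, the two parts show that fixed schedules and first-order methods have the same power.

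The thresholds in (a) depend on the observed label, and some iterations push a labeled point slightly away from its label. Some freedom of sign is unavoidable, because the class (4) is closed under negation.

### 3.3 The role of pseudo-labels

With soft labels and vanishing regularization, the student reproduces its teacher exactly. The weight vector can therefore hold contributions of very different sizes without losing the smaller ones.

Suppose the weight vector is $\theta$, and that some schedule can add a data-dependent vector $c$ to it. We perform three operations.

1. Add $Ac$, with $A$ large.
2. Apply a weak nonlinear update. It sees essentially only $c$, and adds a function $g(c)$.
3. Add $-Ac$, by recomputing $c$ from the same data.

The result is close to $\theta+g(c)$. The old content survives and a new vector has become addable. Repeating this construction replaces the memory that ST lacks.

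The soft part cannot be dropped. If $X=I$ and all pseudo-labels are $0$ or $1$, then all coordinates of $w_t$ have the same absolute value, so Theorem 2(a) fails.

## 4. Consequences for Gaussian mixture data

The first consequence concerns the cosine similarity with a target $v\neq0$. We set $\cos(0,v)=0$.

**Corollary 3.** *In the setting of Theorem 1, suppose that the law of $(v,w_0,X)$ is invariant under row permutations and simultaneous orthogonal transformations. Then*
$$\sup_{\rm schedules}\mathbb E\cos(w_T,v)=\sup_{\Phi\ {\rm Borel}}\mathbb E\cos(\Phi(X,w_0),v).$$
*In particular, let $x=(2y-1)v/\sqrt N+z$, where $z\sim\mathcal N(0,\Delta I)$, $\mathbb P(y=1)=\rho$, and $v$ is uniform on the sphere of radius $\sqrt N$. Let Step 0 be ridge-regularized logistic regression on the labeled data, with a tunable ridge parameter. For all $\rho$, $\Delta$ and $M>N\ge2$, the supremum for ST equals the supremum over all estimators that use the labeled and unlabeled data.*

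Thus, on a reused pool, neither label imbalance nor discarding the labels after Step 0 limits the achievable alignment in this model.

For bounded iterations, consider
$$x_i=Vs_i/\sqrt N+z_i,\qquad z_i\sim\mathcal N(0,I_N),\qquad M/N\to\alpha\in(0,\infty)\setminus\{1\}.$$
Here $V\in\mathbb R^{N\times r}$ has iid standard Gaussian entries, and the pairs $(s_i,o_i)\in\mathbb R^r\times O$ are iid with finitely many values. This allows any number of clusters, any proportions, and missing or noisy labels. With $G\sim\mathcal N(0,I_r)$, define
$$Q_0=0,\qquad \hat s_k=\mathbb E[s\mid Q_k^{1/2}s+G,\,o],\qquad Q_{k+1}=I-\big(I+\alpha\,\mathbb E[\hat s_k\hat s_k^\top]\big)^{-1}.$$
The sequence $Q_k$ increases to a limit $Q_*$.

**Corollary 4.** *Fix $a\in\mathbb R^r$, and use the squared loss, $w_0=0$ and mixed labels with Lipschitz $H$. Say that an error $E$ is attained if some fixed schedule and scalar $\varrho$ satisfy $\mathbb P(|\varrho w_T-Va|^2/N\le E)\to1$. The infimum of the attained errors is*
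$$a^\top(I-Q_*)a.$$
*Logistic ST also approaches this error in a bounded number of iterations, with the scaling (5).*

Both corollaries are proved in Appendix C.

## 5. Summary and conclusion

We characterized ST of a linear classifier on a reused pool in two regimes. With unrestricted iterations it approximates every equivariant rule, and with bounded iterations it has the power of first-order methods. Hence, under the assumptions of Theorem 1, a lower bound valid for all schedules is valid for all equivariant estimators based on the same input. An obstruction specific to ST must come from a restriction on the length, the precision or the form of the schedule.

Our constructions recompute intermediate vectors recursively. Their length grows very quickly with the depth of the imitated method, and their hyperparameters span many orders of magnitude. The shortest schedule reaching a given error remains unknown. We also leave open whether Theorem 2 holds for tempered labels alone, and what remains true for fresh batches, where an intermediate vector cannot be recomputed exactly.

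## Appendix A. Proof of Theorem 1

Almost surely, $S$ is invertible, every entry of $K$ is nonzero, the entries of $z=K\mathbf 1$ are distinct, and any $N$ rows of $X$ are independent. Both ST and $\Phi$ are equivariant. We may therefore sort the rows so that $z_1<\dots<z_M$, and rotate so that the first $N$ rows form a lower triangular matrix with positive diagonal. We transform $w_0$ accordingly. In this canonical form, $X$ is a Borel function of $K$. Almost sure properties that are invariant under these transformations remain valid.

### A.1 Realizable maps and available fields

We consider maps $\Psi(X,\theta)\in\mathbb R^N$ that are Borel in $X$ and continuous in $\theta$. Convergence means locally uniform convergence in $\theta$, in probability over $X$. This notion is metrizable.

Let $\mathcal G$ be the closure of the set of maps $w_0\mapsto w_T$ given by schedules. It is closed under composition, because local bounds and moduli of continuity are tight random variables.

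A vector field $Y(X,\theta)$, smooth in $\theta$, is **available** if there are $\Psi_s\in\mathcal G$ with $(\Psi_s-\mathrm{id})/s\to Y$ as $s\downarrow0$. We use three facts.

1. Available fields form a closed convex cone. For sums, compose the maps $\Psi_s$. For limits, use a diagonal argument.
2. If a diffeomorphism $G$ and its inverse lie in $\mathcal G$, and $Y$ is available, then so is $G_*Y=(DG\cdot Y)\circ G^{-1}$. Use the maps $G\circ\Psi_s\circ G^{-1}$.
3. If $Y$ is available and its flow is complete, its time-one map lies in $\mathcal G$. Indeed, the $n$-fold composition of $\Psi_{1/n}$ converges to it by Gronwall's inequality.

Let $\mathcal L$ be the closed linear space of fields $Y$ such that both $Y$ and $-Y$ are available. Let $\mathcal C\subset\mathcal L$ consist of the fields that do not depend on $\theta$.

One iteration maps $\theta$ to the unique solution $\theta'$ of
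$$X^\top\big(\sigma(X\theta')-\sigma(\gamma X\theta+b)\big)+\lambda\theta'=0.$$
At $b=\lambda=0$ the solution is $\gamma\theta$. The Jacobian there is $F(\gamma\theta)$, where
$$F(\theta)=X^\top\mathrm{diag}(\sigma'(X\theta))X\succ0.$$
By the implicit function theorem, every dilation $\theta\mapsto\gamma\theta$ with $\gamma>0$ lies in $\mathcal G$. Taking $(\gamma,b,\lambda)=(1,\pm s,s^2)$ and $(1,0,s)$ shows that
$$Y_0(\theta)=F(\theta)^{-1}X^\top\sigma'(X\theta)\in\mathcal L,\qquad -F(\theta)^{-1}\theta\ \text{ is available}.$$

Let $c\in\mathcal C$ and let $Y$ be available. Conjugation by $\theta\mapsto(\theta-c)/t$ shows that $Y(c+t\theta)$ is available. Letting $t\downarrow0$, the constant field $Y(c)$ is available. Since $F$ is even, we obtain
$$c\in\mathcal C\ \Longrightarrow\ F(c)^{-1}c\in\mathcal C\ \text{ and }\ Y_0(c)\in\mathcal C. \tag{6}$$

### A.2 Constant fields

**Lemma 5.** *Every Borel function $c(X)\in\mathbb R^N$ belongs to $\mathcal C$.*

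*Proof.* Write $\sigma'(x)=\sum_js_jx^{2j}$ near zero. Every $s_j$ is nonzero, since every odd Taylor coefficient of $\tanh$ is nonzero. Define
$$m_n(c_1,\dots,c_n)=X^\top\big((Xc_1)\cdots(Xc_n)\big).$$

*Odd products.* Take $c\in\mathcal C$ and put $u=Xc$. By (6), $F(tc)^{-1}c\in\mathcal C$ for $t\neq0$. Expand this vector as $\sum_kq_kt^{2k}$ near $t=0$. Each $q_k$ lies in $\mathcal C$, being inductively a limit of difference quotients. Comparing coefficients gives
$$q_0=S^{-1}c/s_0,\qquad \sum_{j=0}^ks_j\,m_{2j+1}(c,\dots,c,q_{k-j})=0\quad(k\ge1). \tag{7}$$
Thus $S^{-1}$ preserves $\mathcal C$. So does $e^{-tS^{-1}}$, by its power series, and so does $m_1=S=\int_0^\infty e^{-tS^{-1}}dt$, by Riemann sums.

Suppose that $m_1,m_3,\dots,m_{2k-1}$ preserve $\mathcal C$, and put $n=2k+1$. By (7), $m_n(c,\dots,c,S^{-1}c)\in\mathcal C$ for every $c\in\mathcal C$. Apply this to $c_t=e^{-tS^{-1}}c$. Differentiating $m_n(c_t,\dots,c_t)$ in $t$ gives
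$$m_n(c,\dots,c)=n\int_0^\infty m_n(c_t,\dots,c_t,S^{-1}c_t)\,dt\in\mathcal C.$$
By polarization, $m_n$ preserves $\mathcal C$. This proves the claim for all odd $n$.

*Even powers.* Expand $Y_0(tc)=\sum_kp_kt^{2k}$. Again $p_k\in\mathcal C$, and
$$\sum_{j=0}^ks_j\,m_{2j+1}(c,\dots,c,p_{k-j})=s_kX^\top u^{2k}\quad(k\ge0). \tag{8}$$
Hence $X^\top u^n\in\mathcal C$ for every $n\ge0$. Powers of linear forms span all polynomials, so
$$c_1,\dots,c_n\in\mathcal C\ \Longrightarrow\ X^\top\psi(Xc_1,\dots,Xc_n)\in\mathcal C \tag{9}$$
for polynomial $\psi$. By the theorems of Lusin and Stone–Weierstrass, polynomials approximate any Borel function in probability, under any law. Apply this to the law of the arguments at a uniformly chosen row. Since $M$ is fixed, (9) holds for every Borel $\psi$.

*Identification.* Call $(Xc)_i$, for $c\in\mathcal C$, a feature of row $i$. By (9), the features include $z_i$ and
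$$(Kz^k)_i=\sum_jK_{ij}z_j^k,\qquad 0\le k<2M.$$
The signed measure $\sum_jK_{ij}\delta_{z_j}$ has exactly $M$ atoms. Its first $2M$ moments determine it among such measures, by the Vandermonde determinant. An injective Borel map has a Borel inverse on its image. Therefore the index $i$ and the row $(K_{ij})_j$ are given by one Borel function of these features.

For fixed $j,j'$, the vector $K_{jj'}e_j\in\mathbb R^M$ is thus a row-wise Borel function of features. By (9), $K_{ij}K_{jj'}$ is a further feature of row $i$. Since $K_{ij}$ is known and nonzero, finitely many features of row $i$ determine both $i$ and $K$, and hence $X$.

Finally, write $c(X)=X^\top g$ with $g=XS^{-1}c(X)$. The entry $g_i$ is a Borel function of $(i,X)$, so (9) gives $c\in\mathcal C$. ∎

### A.3 Linear fields

Put $r=\mathbf 1-XX^+\mathbf 1$. By (8) with $k=0,1$, the field $(Y_0(t\theta)-Y_0(0))/t^2$ converges to a nonzero multiple of
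$$Y_2(\theta)=X^+\big(r\,(X\theta)^2\big).$$
Thus $Y_2\in\mathcal L$. For $c\in\mathcal C$, the field $Y_2(\theta+c)-Y_2(\theta)-Y_2(c)$ equals $2B(c)\theta$, where
$$B(c)=X^+\mathrm{diag}(r\,Xc)\,X.$$
So these linear fields belong to $\mathcal L$.

**Lemma 6.** *Almost surely, the iterated commutators of the matrices $B(c)$, $c\in\mathbb R^N$, span $\mathfrak{sl}(N)$. Every Borel map $G(X)\in SL(N)$, acting linearly on $\theta$, lies in $\mathcal G$.*

*Proof.* Consider first a special pool. Its first $N+1$ rows $p_i$ form a regular simplex with
$$\sum_i p_i=0,\qquad\sum_i p_ip_i^\top=I,\qquad p_i\cdot p_j=\delta_{ij}-\tfrac1{N+1},$$
and its other rows vanish. Then $r=\mathbf 1$ and $B(p_i)=P_i-I/(N+1)$, where $P_i=p_ip_i^\top$. These matrices are traceless. For $i\ne j$,
$$[P_i,P_j]=(p_i\cdot p_j)(p_ip_j^\top-p_jp_i^\top),$$
$$[P_i,\,p_ip_j^\top-p_jp_i^\top]=|p_i|^2(p_ip_j^\top+p_jp_i^\top)-2(p_i\cdot p_j)P_i.$$
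Hence the $P_i$ generate every $p_ip_j^\top$, and so all matrices. The $B(p_i)$ therefore generate $\mathfrak{sl}(N)$. This algebra equals its commutator algebra, so commutators of length at least two and at most some $n_0$ already span it.

For general $X$, these commutators are traceless and rational in $X$. A minor that is nonzero at the special pool is nonzero almost everywhere. The spanning property is invariant under permutations and rotations, so it also holds in canonical form.

If linear fields $A,A'$ lie in $\mathcal L$, then so does $e^{sA}A'e^{-sA}$, and hence so does $[A,A']$. Each iterated commutator of $B(e_1),\dots,B(e_N)$ can be multiplied by any Borel scalar $\varrho(X)$: replace one argument $e_k$ by $\varrho(X)e_k$, which is allowed by Lemma 5. Thus every Borel traceless matrix lies in $\mathcal L$. By polar decomposition, $G(X)$ is a product of two exponentials of such matrices. Fact 3 completes the proof. ∎

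### A.4 Shears

**Lemma 7.** *Let $j\ne k$, and let $\chi(X,t)$ be Borel in $X$ and continuous in $t$. Then the shear $\theta\mapsto\theta+\chi(X,\theta_k)e_j$ lies in $\mathcal G$.*

*Proof.* We first isolate monomials. Positive diagonal matrices lie in $\mathcal G$, by Lemma 6 and dilation. Conjugation by $\mathrm{diag}(t_1,\dots,t_N)$ multiplies a monomial field $\theta^ae_j$ by $t_jt^{-a}$. Distinct Laurent monomials are linearly independent, and only $\theta_1^ne_2$ has multiplier $t_2t_1^{-n}$. Hence the $\theta_1^ne_2$ term of any polynomial field of bounded degree in $\mathcal L$ also lies in $\mathcal L$.

Suppose its coefficient is almost surely nonzero. Conjugation by $\mathrm{diag}(1/t,t,1,\dots,1)$, with $t=t(X)>0$, multiplies the term by $t^{n+1}$. Taking differences yields every Borel coefficient. Signed permutations in $SL(N)$ then yield $\varrho(X)\theta_k^ne_j$ for all $j\neq k$.

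Next we find a quadratic term. If $Y_2(\theta)$ were parallel to $\theta$ for all $\theta$, then $Y_2(\theta)=L(\theta)\theta$ for a linear form $L$. This would give $2B(c)\theta=L(c)\theta+L(\theta)c$. Either all $B(c)$ would vanish or all would preserve the hyperplane $\ker L$, contradicting Lemma 6.

So we can choose a rational point $p$, as a Borel function of $X$, at which $p$ and $Y_2(p)$ are independent. Complete $p$ and a multiple of $Y_2(p)$ to a basis of determinant one. In this basis, $Y_2$ has a nonzero $\theta_1^2e_2$ term. Hence all fields $\varrho(X)\theta_k^2e_j$ lie in $\mathcal L$.

In particular, $G(\theta)=\theta+\theta_1^2e_2$ and its inverse lie in $\mathcal G$. We have
$$G_*(\theta_2^ne_1)=(\theta_2-\theta_1^2)^n(e_1+2\theta_1e_2),$$
which contains $\pm2\theta_1^{2n+1}e_2$. Induction gives arbitrarily high degrees. Conjugation by a translation along $e_1$ then gives all lower degrees.

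Thus $\chi(X,\theta_k)e_j\in\mathcal L$ for polynomials $\chi$ of bounded degree with Borel coefficients. Its time-one map is the shear. Polynomial approximation gives the general case. ∎

### A.5 Completion of the proof

By Lusin's theorem, $\Phi$ agrees with a uniformly continuous function outside an event of small probability. Choose a fine grid whose hyperplanes have probability zero under $w_0$, and shrink its cells slightly. This gives disjoint closed intervals $I_1,\dots,I_n\subset[-R,R]$, cubes $C_{\mathbf j}=I_{j_1}\times\dots\times I_{j_N}$, and Borel targets $y_{\mathbf j}(X)$ with the following property. With probability greater than $1-\eta/2$, the point $w_0$ lies in a cube $C_{\mathbf j}$ and
$$|\Phi(X,w_0)-y_{\mathbf j}(X)|<\eta/3.$$
By rounding to a fine lattice and adding distinct small offsets, we may assume that the second coordinates of the targets are separated by a deterministic positive gap.

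Apply the following maps, using piecewise linear interpolation between the prescribed values.

1. For $k=2,\dots,N$, add to $\theta_1$ a function of $\theta_k$ equal to $3R\,j\,(n+1)^{k-2}$ on $I_j$. The cubes now have disjoint projections on the first axis.
2. For $k=2,\dots,N$, add to $\theta_k$ a function of $\theta_1$ equal to $Ay_{\mathbf j,k}$ on the projection of cube $\mathbf j$. For large $A$, the projections on the second axis are disjoint.
3. Add to $\theta_1$ a function of $\theta_2$ equal to $Ay_{\mathbf j,1}$ on the projection of cube $\mathbf j$.
4. Dilate by $1/A$.

The composition lies in $\mathcal G$ by Lemma 7. It maps $C_{\mathbf j}$ to within $O(1/A)$ of $y_{\mathbf j}(X)$. Choose $A$ so that this distance is below $\eta/3$. Then choose a schedule that is within $\eta/3$ of the composition on all cubes, with probability greater than $1-\eta/2$. ∎

## Appendix B. Proof of Theorem 2

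Let $\mathcal R$ be the row space of $X$, which contains every iterate. Write $\theta=w/\delta$. Put $\bar\delta=\delta$ for the squared loss and $\bar\delta=\delta\sqrt M$ for the logistic loss. All estimates are uniform over $\mathcal D_\kappa$.

### B.1 One iteration

Consider an iteration with parameters $(a,l,\tau)$ as in (5), applied to $\theta\in\mathcal R$ with $\|\theta\|\le R$. Put $u=X\theta$ and $h_i=H(u_i-\tau_{o_i})$. The new point $\theta'$ is the zero of
$$g(\xi)=X^\top\Big[\tfrac4\delta\big(\sigma(\delta X\xi)-\sigma(\delta u)\big)-a\big(h-\sigma(\delta u)\big)\Big]+l\xi .$$
This is the gradient of an $l$-strongly convex function. Define
$$\tilde\theta=(S+l)^{-1}\big(S\theta+aX^\top(h-\tfrac12)\big).$$
We have $|\sigma(x)-\frac12|\le|x|/4$ and $|\sigma(x)-\frac12-\frac x4|\le x^2$, and the latter remainder vanishes for the squared loss. Also $\max_i|u_i|\le\sqrt M\|u\|$. These bounds give $\|g(\tilde\theta)\|\le C\bar\delta$, and hence
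$$\|\theta'-\tilde\theta\|\le C\bar\delta/l,$$
where $C$ depends only on $\kappa,R,a,l$.

Expanding in $l$ on $\mathcal R$ gives two moves. Each is accurate up to an arbitrarily small additional error once $\bar\delta$ is small.

- **Label move**, with $l$ sufficiently small: $\theta\mapsto\theta+aX^+(h-\frac12)$.
- **Ridge move**, with $a=0$: $\theta\mapsto\theta-lS^+\theta+O(l^2\|\theta\|)$.

### B.2 Addable vectors

Consider functions $c(X,o)\in\mathcal R$ with $\|c\|$ bounded on $\mathcal D_\kappa$. Call $c$ **addable** if, for all $R,\eta>0$, some finite list of parameters $(a,l,\tau)$ has the following property. For all sufficiently small $\bar\delta$, it maps every $\theta\in\mathcal R$ with $\|\theta\|\le R$ to within $\eta$ of $\theta+c$, uniformly over $\mathcal D_\kappa$.

Let $\mathcal A$ consist of those $c$ whose real multiples are all addable. By concatenating lists, $\mathcal A$ is a linear space. It is closed under uniform limits.

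**Lemma 8.** *If $c\in\mathcal A$, then $S^+c\in\mathcal A$ and $Sc\in\mathcal A$.*

*Proof.* Add $-Ac$, make a ridge move with $l=1/A$, and add $Ac$. The result is $\theta+S^+c+O(1/A)$, up to errors that can be made arbitrarily small once $A$ is fixed. The same argument applies to every multiple of $c$.

On $\mathcal R$, the spectrum of $S^+$ lies in $[\kappa^2,\kappa^{-2}]$. By Weierstrass's theorem, $S$ is therefore a uniform limit of polynomials in $S^+$. ∎

**Lemma 9.** *If $c_1,\dots,c_k\in\mathcal A$ and $\psi$ is bounded and Lipschitz, then $X^+\psi(Xc_1,\dots,Xc_k,o)\in\mathcal A$.*

*Proof.* First let $k=1$, and let each $\psi(\cdot,o)$ be nondecreasing with values in $[0,1]$. Fix $a>0$ and an integer $J$. For $1\le j\le J$, put
$$\tau_{j,o}=\inf\{x:\psi(x,o)\ge j/J\}\in[-\infty,\infty].$$
Then $J^{-1}\sum_j\mathbb 1[x\ge\tau_{j,o}]$ is within $1/J$ of $\psi(x,o)$.

Add $Ac$, make $J$ label moves with weight $a/J$ and thresholds $A\tau_{j,o}$, and add $-Ac$. Keep the total error of these operations below one. Before move $j$, the state is $Ac+\xi_j$ with
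$$\|\xi_j\|\le R':=R+a/\kappa+1.$$
This bound does not depend on $A$. By Markov's inequality, all but a fraction $JR'^2/(\kappa^2A)$ of the rows satisfy $|(X\xi_j)_i|\le\sqrt A$ for every $j$.

For such a row, put $x=(Xc)_i$ and $\omega=\max\{H(-\sqrt A),1-H(\sqrt A)\}$. Its value $h_{j,i}$ at move $j$ satisfies
$$\mathbb 1[x-2/\sqrt A\ge\tau_{j,o_i}]-\omega\ \le\ h_{j,i}\ \le\ \mathbb 1[x+2/\sqrt A\ge\tau_{j,o_i}]+\omega.$$
Averaging over $j$, and bounding the error on the remaining rows by one, gives
$$\Big\|\frac1J\sum_jh_j-\psi(Xc,o)\Big\|\le\frac1J+\frac{2\,\mathrm{Lip}(\psi)}{\sqrt A}+\omega+\frac{R'}\kappa\sqrt{\frac JA}.$$
Choose $J$ first, then $A$, and then the accuracy of the individual operations. This proves that $aX^+(\psi(Xc,o)-\frac12)$ is addable.

Replacing $c$ by $-c$ and $\psi(x,o)$ by $1-\psi(-x,o)$ gives the negative multiples. Taking $\psi=1$ gives $X^+\mathbf 1\in\mathcal A$. By linearity, the lemma holds for $k=1$ and every Lipschitz function of bounded variation.

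For a general bounded Lipschitz function of one variable, clip its argument to $[-L,L]$. The clipped function has bounded variation. It differs from the original by a bounded amount on a fraction $O(L^{-2})$ of the rows. Uniform closure proves the case $k=1$.

For general $k$, take a continuous periodic function that agrees with $\psi(\cdot,o)$ on $[-L,L]^k$ and obeys the same bound. Approximate it uniformly by a trigonometric polynomial. Markov's inequality again makes the error in $\|\cdot\|$ uniformly small for large $L$. Each term has the form $f(o)\cos(\nu\cdot x+\vartheta)$, so it is a function of the single logit $X\sum_j\nu_jc_j$ and of $o$. The case $k=1$ applies to each term. ∎

### B.3 Completion of the proof

We have $X^\top=SX^+$. By Lemmas 8 and 9 and induction, every vector in (4) lies in $\mathcal A$. The induction starts from $0\in\mathcal A$. Adding $c_{\rm out}$ to $\theta=0$ proves (a).

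For (b), the objective (1) is $\lambda_t$-strongly convex, and its gradient has Lipschitz constant at most $\lambda_t+1/(4\kappa^2)$. Gradient descent therefore approximates its minimizer in a number of steps independent of the dataset. For either loss, each step has the form (4).

The minimizer is Lipschitz in $w_{t-1}$, and its norm is bounded, both uniformly over $\mathcal D_\kappa$. The errors from finitely many iterations can thus be made smaller than $\eta$. ∎

## Appendix C. Proofs of the corollaries

**Corollary 3.** Let $\mu=\mathbb E[v/|v|\mid X,w_0]$. Averaging over the compact symmetry group gives an equivariant version of $\mu$. Every estimator has expected cosine at most $\mathbb E|\mu|$, and $\mu$ attains this bound. Moreover, with the convention $0/|0|=0$,
$$0\le|\mu|-\frac{w}{|w|}\cdot\mu\le2\min\{|w-\mu|,1\}.$$
Theorem 1, applied to $\Phi=\mu$, proves the first statement.

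In the Gaussian mixture, let $(X_L,y)$ be the labeled data. The vector $\bar w=X_L^\top(y-\frac12)$ is a sufficient statistic of these data for $v$. A schedule started at $\bar w$ therefore approaches the optimum based on all the data.

The logistic estimator with ridge parameter $\lambda_0$ satisfies $\lambda_0w_0\to\bar w$ as $\lambda_0\to\infty$. Replace $\gamma_1$ in the schedule by $\lambda_0\gamma_1$. Each iteration is continuous in its input, so the resulting output converges to the output started at $\bar w$. ∎

**Corollary 4.** Write $X=Z+\mathbf sV^\top/N$, where $\mathbf s$ has rows $s_i^\top$ and $Z$ has iid $\mathcal N(0,1/N)$ entries. The operator norm of $X$ is bounded with probability tending to one.

If $\alpha>1$, projecting on the left onto the orthogonal complement of the columns of $\mathbf s$ leaves a Gaussian matrix. If $\alpha<1$, project on the right onto the complement of the columns of $V$. In both cases, the smallest singular value of $X$ is at least $|1-\sqrt\alpha|-o(1)$ in probability. Hence $(X,o)\in\mathcal D_\kappa$ with probability tending to one, for some $\kappa>0$.

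We use the following results of Celentano, Montanari and Wu (2020), specialized to this low-rank model with side information $o$ and a Gaussian prior on $V$:

- Every general first-order method with Lipschitz updates and finitely many steps has limiting squared error per coordinate for $Va$ at least $a^\top(I-Q_*)a$.
- Bayes AMP attains $a^\top(I-Q_k)a$ after $k$ steps.

The recursions (4) belong to their class, so Theorem 2(b) gives the lower bound.

The Gaussian prior makes the weight updates of Bayes AMP linear. Since $s$ takes finitely many values, its sample denoisers are bounded Lipschitz functions of the earlier logits and of $o$. Written one column at a time, with deterministic Onsager coefficients, Bayes AMP thus has the form (4). Theorem 2(a) with $\varrho=1/\delta$, followed by $k\to\infty$, gives the matching upper bound for both losses. ∎

## References

- E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.
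- A. Agrachev and A. Sarychev. Navier–Stokes equations: controllability by means of low modes forcing. *J. Math. Fluid Mech.*, 2005.
- E. Andersén and L. Lempert. On the group of holomorphic automorphisms of $\mathbb C^n$. *Invent. Math.*, 1992.
- M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 1992.
- H. Buhrman, R. Cleve, M. Koucký, B. Loff and F. Speelman. Computing with a full memory: catalytic space. *STOC*, 2014.
- M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- H. Cui and Y. M. Lu. Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031, 2026.
- S. Frei, D. Zou, Z. Chen and Q. Gu. Self-training converts weak learners to strong learners in mixture models. *AISTATS*, 2022.
- X. Gu and T. Obuchi. Analysis of high-dimensional Gaussian labeled-unlabeled mixture model via message-passing algorithm. arXiv:2411.19553, 2024.
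- A. Javanmard, R. Das, A. Epasto and V. Mirrokni. Self-boost via optimal retraining: an analysis via approximate message passing. arXiv:2505.15195, 2025.
- R. Lecoiu, D. Mukherjee and P. Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.
- M. Lelarge and L. Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792, 2019.
- Q. Li, T. Lin and Z. Shen. Deep learning via dynamical systems: an approximation perspective. *J. Eur. Math. Soc.*, 2023.
- A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.
- H. Mobahi, M. Farajtabar and P. Bartlett. Self-distillation amplifies regularization in Hilbert space. *NeurIPS*, 2020.
- S. Oymak and T. C. Gulcu. A theoretical characterization of semi-supervised learning with self-training for Gaussian mixture models. *AISTATS*, 2021.
- S. Reed, H. Lee, D. Anguelov, C. Szegedy, D. Erhan and A. Rabinovich. Training deep neural networks on noisy labels with bootstrapping. *ICLR Workshop*, 2015.
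- T. Takahashi. The role of pseudo-labels in self-training linear classifiers on high-dimensional Gaussian mixture data. arXiv:2205.07739, 2022.
- M. Wu, A. Y. Yang and Q. Sun. Why self-training helps and hurts: denoising vs. signal forgetting. arXiv:2602.14029, 2026.
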